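# Position Maps in Convergent Rewrite Systems: A Dichotomy for Intruder Deduction and Static Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deduction and static equivalence ask what an attacker can compute from observed messages and which observations it can tell apart. Both are decidable for subterm-convergent theories and undecidable for convergent theories in general. Damanik and Tiu proposed to study the systems in between through maps between the positions on the two sides of a rule.

We classify the resulting classes. We consider finite convergent systems, with all function symbols public, whose rules are subterm rules or copy subterms according to a given set of position maps, up to the order of arguments. Exactly two of these classes are maximal among the decidable ones: the *guarded* systems and the *transparent* systems. For each, both problems are decidable, and deduction takes polynomial time for a fixed system and normalised input. Every other set of maps admits a fixed system for which both problems are undecidable. Guarded systems need not be locally stable, and the one-sided version of static equivalence is undecidable for them when the system is part of the input. We also show that deduction is undecidable for a convergent variable-lifting system.

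## 1 Introduction

In the symbolic analysis of security protocols, messages are terms and cryptographic operations are described by equations. The knowledge of an attacker is measured by two decision problems. *Deduction* asks whether a target can be computed from the observed messages. *Static equivalence* asks whether two sequences of messages pass the same equality tests.

Abadi and Cortier [1] proved that both problems are decidable for subterm-convergent theories and undecidable for general convergent theories. Several larger decidable classes have since been found [5, 6, 7]. They give sufficient conditions, and do not say which restrictions on the shape of a rule are necessary.

Damanik and Tiu [10] approached this question from erasing string rewriting systems. They introduced variable-lifting and subterm-lifting rules and conjectured that deduction is decidable for convergent systems of such rules. They closed by suggesting a general description of rules through mappings between positions, with restrictions on features such as duplication and depth. This paper determines which sets of such mappings guarantee decidability.

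**Contributions.** A *position map* says which subterms of the left-hand side, the *sources*, are copied to which positions of the right-hand side, the *targets*. It leaves the function symbols, the rest of the left-hand side and the order of arguments unrestricted. We always allow subterm rules in addition. All systems are finite and convergent, and all function symbols are public. Our results are as follows; see also Table 1.

1. Both problems are decidable for *guarded* systems. Here a non-subterm rule applies one symbol to ground terms and to terms chosen from a single subterm of the left-hand side and its immediate arguments. Rules may be non-linear and may overlap. The decidability of static equivalence for this class is the main technical result.
2. Both problems are decidable for *transparent* systems, where a non-subterm rule builds an arbitrary context over the immediate arguments of its left-hand side. In both classes, deduction is polynomial for a fixed system and normalised input.
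3. A set of position maps that is neither entirely guarded nor entirely transparent admits a fixed system for which both problems are undecidable.
4. Both problems are undecidable for a fixed, non-left-linear, convergent variable-lifting system. This answers the two open questions on lifting rules in [10] negatively.

**Related Works.** Local stability [1] requires a finite saturation of the attacker's knowledge. The contracting systems of Bunch et al. [6] are locally stable. The procedures YAPA [5] and KISS [7] also compute a finite description of each frame. Guarded systems need not be locally stable (Example 3.4). Moreover, no procedure for the whole class can decide separately whether the equalities of one frame hold in the other (Proposition 5.9).

Our cuts are the decompositions of [5], and Lemma 5.2 adapts the small-equation argument of [1] to infinite sets. The transparent case needs little beyond these ideas. Undecidability proofs that protect a computation by a secret appear in [1, 2, 6]. The dichotomy results of Erbatur et al. [11] concern a different question, the comparison of knowledge problems with unification and matching.

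Our algorithm for deduction is a reduction to frontier-guarded existential rules [4]. A related condition on sibling variables occurs in the Horn class $\mathcal H_1$ [15]. For static equivalence, the closest idea is Courcelle's use of monadic second-order logic to decide isomorphism of equational graphs [8]. That result does not apply directly, since pairing alone gives the algebra of deducible terms unbounded treewidth.

**Organization of the paper.** Section 2 fixes notation and states the results we cite. Section 3 defines position maps and states the dichotomy. Sections 4 and 5 prove decidability, Section 6 proves undecidability, and Section 7 concludes. The lemmas are proved in the appendix.

| Maps allowed besides subterm rules | Deduction (fixed system, normalised input) | Static equivalence |
|---|---|---|
| None [1] | Polynomial | Decidable |
| Only guarded maps | Polynomial | Decidable |
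| Only transparent maps | Polynomial | Decidable |
| Any other set | Undecidable for some system | Undecidable for some system |

*Table 1: Knowledge problems for convergent systems, by position maps.*

## 2 Preliminaries

### 2.1 Term Rewriting

We follow [3]. Signatures and term rewrite systems (TRSs) are finite. There are infinitely many *names*, which are constants outside the signature and do not occur in rules. Hence rewriting, and the congruence $\equiv$ that it generates, are preserved when names are replaced by terms. The normal form of $t$ in a convergent TRS is $t^\downarrow$.

Positions are words over the positive integers, and $t|_p$ is the subterm of $t$ at $p$. We write $\operatorname{Sub}(X)$ for the set of subterms of the terms in $X$. The *arguments* of $f(t_1,\dots,t_k)$ are $t_1,\dots,t_k$. The *family* of a term consists of the term and its arguments. A bar denotes a tuple, and a hole may occur several times in a context. A *subterm rule* is a rule whose right-hand side is ground or is a proper subterm of its left-hand side.

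### 2.2 Frames and Knowledge Problems

A *frame* $\varphi=\nu\tilde n.\sigma$ has a finite set $\tilde n$ of restricted names and maps a finite nonempty set of *handles* to ground terms. We assume that these terms are irreducible. The other names are *public*. A *recipe* $M$ is a term built from function symbols, handles and public names. Its *value* is $(M\varphi)^\downarrow$, and $D_\varphi$ is the set of all values. A ground term $t$ is *deducible* if $t^\downarrow\in D_\varphi$.

Let $\operatorname{Eq}(\varphi)$ be the set of pairs of recipes with equal values. Two frames with the same handles and restricted names are *statically equivalent*, written $\varphi\approx\psi$, if $\operatorname{Eq}(\varphi)=\operatorname{Eq}(\psi)$.

We use the following reduction from [1]. Add a free unary symbol $\mathsf{hash}$ and a new restricted name $n$. Then $t$ is deducible from $\varphi$ if and only if the extensions of $\varphi$ by $x\mapsto\mathsf{hash}(t)$ and by $x\mapsto n$ are not statically equivalent.

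### 2.3 Logic and Treewidth

We view $\Delta^*$, for a finite alphabet $\Delta$, as a tree with one successor relation per letter. The *cone* of $w$ is $w\Delta^*$, and $u\wedge v$ is the longest common prefix of $u$ and $v$. MSO stands for monadic second-order logic. We use five standard facts.

**(F1)** An existential rule $\beta\to\exists\bar y\,\gamma$, with $\beta,\gamma$ conjunctions of relational atoms, is *frontier-guarded* if one atom of $\beta$ contains all variables shared by $\beta$ and $\gamma$. Constants are allowed. Entailment of a ground atom from a database and finitely many such rules is decidable. It takes polynomial time when the rules are fixed [4].

**(F2)** For each MSO formula $\theta(\bar x,\bar y)$ on $\Delta^*$ there is $K$ with the following property. For every $w$, the tuples inside the cone of $w$ fall into at most $K$ classes, and so do the tuples outside it. For $\bar x$ inside and $\bar y$ outside, the truth of $\theta$ depends only on the two classes. This is the composition theorem [13].

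**(F3)** If $\rho(u,v)$ is MSO-definable on $\Delta^*$ and each $v$ is related to finitely many $u$, then there is $B$ such that $\rho(u,v)$ implies $u\in(u\wedge v)\Delta^{\le B}$. Indeed, by composition, a longer suffix of $u$ could be pumped without changing its MSO type.

**(F4)** Given $k$ and an MSO sentence, it is decidable whether the sentence has a finite model of treewidth at most $k$ [9].

**(F5)** There is a computable function $\tau$ such that every finite graph without a $k\times k$ grid minor has treewidth at most $\tau(k)$ [17]. Also, suppose that for every vertex set $Q$ of a finite graph one can delete at most $k$ vertices so that each component contains at most half of $Q$. Then the treewidth is at most $3k$ [12, Chapter 11].

## 3 TRS with Position Maps

**Definition 3.1.** A *position map* $\mu$ assigns a nonempty position $\mu(q)$, called a *source*, to each member $q$ of a finite set of pairwise parallel nonempty positions, called *targets*. A rule $l\to r$ *obeys* $\mu$ if $r|_q=l|_{\mu(q)}$ for each target $q$, and every variable occurrence in $r$ is at or below a target.

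A *reordering* of $\mu$ is a map $\alpha\circ\mu\circ\beta^{-1}$, where $\alpha$ and $\beta$ are automorphisms of the rooted tree of positions. For a set $\mathcal M$ of position maps, $\mathcal R(\mathcal M)$ is the class of convergent TRSs in which each rule is a subterm rule or obeys a reordering of a map in $\mathcal M$.

**Definition 3.2.** A position map is

- *local* if its sources lie in $\{p,p1,p2,\dots\}$ for some position $p$;
- *guarded* if it is local and its targets have length one;
- *transparent* if its sources have length one.

A TRS is *guarded* if each non-subterm rule obeys a guarded map. It is *transparent* if each non-subterm rule obeys a transparent map.

**Theorem 3.3 (Dichotomy).** *Let $\mathcal M$ be a set of position maps.*

1. *Suppose that all maps in $\mathcal M$ are guarded, or that all are transparent. Then deduction and static equivalence are decidable, with $R\in\mathcal R(\mathcal M)$ as part of the input. For fixed $R$, deduction takes polynomial time on normalised frames and target terms.*
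2. *Otherwise, $\mathcal R(\mathcal M)$ contains a fixed TRS for which both problems are undecidable.*

The proof is completed in Section 6.

**Example 3.4.** The following convergent TRS is guarded and not transparent:
$$\begin{aligned}\mathsf{next}(\mathsf{st}(k,x))&\to\mathsf{st}(k,\mathsf{st}(k,x)),\\ \mathsf{seal}(\mathsf{st}(k,x),\mathsf{token}(k))&\to\mathsf{mac}(k,\mathsf{st}(k,x)).\end{aligned}$$
It lets the attacker advance a keyed state without knowing the key. From $t_0=\mathsf{st}(s,s)$, with $s$ restricted, it deduces every $t_{i+1}=\mathsf{st}(s,t_i)$ but not $s$. No $t_i$ is a nontrivial context over deducible terms. A saturated set would therefore have to contain all $t_i$, so the TRS is not locally stable.

**Example 3.5.** The rule $\mathsf{hmac}(k,x)\to\mathsf h(k,\mathsf h(k,x))$ is transparent and not guarded. The blind-signature rule
$$\mathsf{unblind}(\mathsf{sign}(\mathsf{blind}(x,y),k),y)\to\mathsf{sign}(x,k)$$
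obeys only the map $1\mapsto111$, $2\mapsto12$, which is not local. Thus a decidability criterion that covers blind signatures and all subterm-convergent systems, such as that of [6], must examine more than position maps.

## 4 Deduction is polynomial-time decidable for fixed guarded or transparent TRS

In Sections 4 and 5, $R$ is convergent and is guarded or transparent. We normalise its ground right-hand sides, and the ground arguments of the right-hand sides of its non-subterm rules. This changes no normal form. Let $N_R$ be the set of subterms of these ground terms.

We add handles for the terms of $N_R$ and for all public names that occur in the input. The remaining public names are *fresh*, and we may assume that recipes use no other names. The members of $N=N_\varphi=\operatorname{Sub}(\operatorname{ran}\varphi)$ are the *base* terms.

**Lemma 4.1 (One new term).** *Let $R$ be guarded, let $\bar t$ be irreducible, and let $t$ be reached from $f(\bar t)$ by rewriting at the root. Then the arguments of $t$ outside $N_R$ are all among $\bar t$, or all in the family of one term of $\operatorname{Sub}(\bar t)$.*

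*In particular, all proper subterms of $t$ lie in $\operatorname{Sub}(\bar t)\cup N_R$, and rewriting at the root suffices to normalise $f(\bar t)$. Every non-base subterm of the value of a recipe is the value of one of its subrecipes.*

Let $J$ be a set of ground terms without fresh names. We write $\langle J\rangle$ for the closure of $J$ and the fresh names under function symbols. We call $J$ *closed* if $\operatorname{Sub}(J)\cap\langle J\rangle\subseteq J$.

**Definition 4.2.** A *cut* of $l\to r$ is a decomposition $l=C[\bar l,\bar z]$, where $C$ has no variables and $\bar z$ are distinct variables that do not occur in the *pieces* $\bar l$. The cut is *proper* if $C$ is not a hole. It is *constructive* if $r=C'[\bar l,\bar z]$ for some context $C'$ without variables.

**Lemma 4.3.**

1. *If $J$ is closed and $l\sigma\in\langle J\rangle$, there is a cut with $\bar l\sigma$ in $J$ and $\bar z\sigma$ in $\langle J\rangle$. It is proper if $l\sigma\notin J$.*
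2. *Consider a cut that is not constructive, and assume that it is proper in the transparent case. Then $r$ is a subterm of a piece, or $R$ is guarded and the arguments of $r$ outside $N_R$ lie in the family of one subterm of a piece.*

**Theorem 4.4.** *Deduction is decidable for convergent guarded TRSs and for convergent transparent TRSs. For a fixed TRS it takes polynomial time on normalised input.*

*Proof.* Let $t$ be the normalised target. In this proof we add its subterms to $N$. We use a predicate $\mathsf{Kn}$ for knowledge and predicates $F_f(y,\bar x)$ for $y=f(\bar x)$. The database has a constant for each term of $N$, all true $F_f$-facts about these terms, and $\mathsf{Kn}(b)$ for $b\in\operatorname{ran}\varphi$. For each $f$ we take the rule
$$F_f(y,\bar x)\wedge\textstyle\bigwedge_i\mathsf{Kn}(x_i)\to\mathsf{Kn}(y).\tag{1}$$

For each cut as in Lemma 4.3(2), introduce a variable $y_s$ for each subterm $s$ of a piece. Let $\beta$ consist of the atoms $\mathsf{Kn}(y_{l_i})$ for the pieces, and the atoms $F_f(y_s,y_{s_1},\dots,y_{s_k})$ for their subterms $s=f(s_1,\dots,s_k)$. If $r$ is a subterm of a piece, add $\beta\to\mathsf{Kn}(y_r)$. Otherwise $r=f(r_1,\dots,r_k)$, and we add
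$$\beta\to\exists y\,F_f(y,y_{r_1},\dots,y_{r_k}),\qquad\beta\wedge F_f(y,y_{r_1},\dots,y_{r_k})\to\mathsf{Kn}(y).$$
In these two $F_f$-atoms, $y_{r_i}$ stands for the constant $r_i$ when $r_i\in N_R$. All the rules are frontier-guarded by Lemma 4.3(2), and they depend only on $R$. By (F1), it suffices to show that $\mathsf{Kn}(t)$ is entailed exactly when $t$ is deducible.

The ground terms, with $\mathsf{Kn}$ read as deducibility, form a model. Indeed, if $\beta$ holds, then filling $\bar z$ with a public name gives a deducible instance of $l$. So entailment implies deducibility.

Conversely, take any model. Define a partial map $e$ from ground terms into it, starting with the constants of $N$. In the transparent case, stop there. In the guarded case, continue by induction: if $s=f(\bar s)\notin N$ and $e(\bar s)$ is defined, choose $e(s)$ with $F_f(e(s),e(\bar s))$ whenever such an element exists. Put $J=\{s:\mathsf{Kn}(e(s))\}$. The domain of $e$ is closed under subterms, and (1) gives $\operatorname{dom}(e)\cap\langle J\rangle=J$. So $J$ is closed.

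If $l\sigma\in\langle J\rangle$, then $r\sigma\in\langle J\rangle$. To see this, take the cut from Lemma 4.3(1). Either it is constructive, or $\beta$ holds under $y_s\mapsto e(s\sigma)$ and the added rules give $r\sigma\in J$.

In the guarded case, rewriting at the root suffices, so $D_\varphi\subseteq\langle J\rangle$ by induction on recipes. In the transparent case, the terms of $J$ are irreducible. Every redex in a term of $\langle J\rangle$ therefore lies above the leaves from $J$, so $\langle J\rangle$ is closed under rewriting and again contains $D_\varphi$. Thus a deducible $t$ lies in $N\cap\langle J\rangle\subseteq J$. ∎

## 5 Static equivalence is decidable for guarded or transparent TRS

Let $\varphi,\psi$ be the input frames, with the same handles added to both as in Section 4. We assume that two handles have equal values in $\varphi$ exactly when they do in $\psi$, since otherwise we can reject.

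### 5.1 Small equations

If $R$ is transparent, let $U=N$. If $R$ is guarded, let $U$ consist of the irreducible ground terms $t$ such that

- all names in $t$ are base terms, and
- of any two distinct non-base arguments of a subterm of $t$, one is an argument of the other.

In both cases $U$ contains $N$ and is closed under subterms.

**Definition 5.1.** Let $c$ exceed all arities and the sizes of both sides of every rule. Fix fresh names $n_1,\dots,n_c$. A context is *small* if it has size at most $c$ and is built from function symbols, holes and these names. A *step* takes $\bar b$ to $C[\bar b]^\downarrow$, where $C$ is small and the result lies in $U$. Let $G=G_\varphi$ be the least set that contains $\operatorname{ran}\varphi$ and is closed under steps.

Terms of $U$ have no fresh names. We may therefore replace the names in a step by the value of a handle, so name-free steps already generate $G$.

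**Lemma 5.2 (Small equations).** *The set $G$ is closed, $G=D_\varphi\cap U$, and $D_\varphi\subseteq\langle G\rangle$. Moreover, let $g$ map $G$ to ground terms without fresh names, with $g(x\varphi)=x\psi$ for all handles $x$. Suppose that*
$$C[\bar b]\equiv C'[\bar b]\quad\Longrightarrow\quad C[g(\bar b)]\equiv C'[g(\bar b)]\tag{2}$$
*for all small $C,C'$ and all $\bar b$ in $G$. Then $\operatorname{Eq}(\varphi)\subseteq\operatorname{Eq}(\psi)$.*

This settles the transparent case. There $G$ is finite and computable. Choose a name-free recipe for each $b\in G$, using a handle when possible, and let $g(b)$ be its value in $\psi$. Then the finite condition (2) is equivalent to $\operatorname{Eq}(\varphi)\subseteq\operatorname{Eq}(\psi)$. The other inclusion is symmetric.

### 5.2 Needed terms

From now on $R$ is guarded, so $G$ may be infinite. Using Theorem 4.4, find a name-free recipe for each deducible base term of either frame. Add a handle to both frames for every subrecipe of these recipes. This preserves the answer. By Lemma 4.1, *every deducible base term is now the value of a handle*. We define $N$, $U$ and $G$ for these enlarged frames.

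Let $X\supseteq N$ be a subterm-closed set of irreducible terms without fresh names. Its *DAG* is the structure on $X$ with root-symbol predicates, binary argument relations, and constants for the base terms. The *parent* of $t\in U$ is its largest non-base argument, if there is one.

**Lemma 5.3 (Definability).**

1. *For contexts $C,C'$ over function symbols and fresh names, one can compute an MSO formula that defines $C[\bar x]\equiv C'[\bar x]$ in every such DAG.*
2. *For some finite $\Delta$, the set $U$ can be identified with a subset of $\Delta^+$ so that its DAG is MSO-definable in $\Delta^*$. Base terms are single letters. The non-base subterms of a non-base term are its nonempty prefixes. If $t\in U$ lies in the cone of $w\in U$, then the non-base arguments of $t$ outside that cone are arguments of $w$.*

The two frames give two different trees, and the attacker cannot observe either directly. The following relation is observable and links them.

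**Definition 5.4.** For $u,t\in D_\varphi$, we say that $u$ is *needed* for $t$, written $u\preceq t$, if every recipe with value $t$ has a subrecipe with value $u$.

This relation is transitive, and each $t$ needs finitely many terms. By Lemma 4.1, $t$ needs all its non-base subterms. Call a step *tight* if all proper subterms of $C[\bar b]$ are irreducible.

**Lemma 5.5.**

1. *Tight steps generate $G$ from $\operatorname{ran}\varphi$.*
2. *For small $C,C'$ there is an MSO formula $\theta(\bar x,\bar y)$ on $\Delta^*$ with the following property. Let $\bar a,\bar b$ be in $G$, let $u=C[\bar a]$ and $t=C'[\bar b]$ be irreducible, and let $u$ be non-base and without fresh names. Then $\theta(\bar a,\bar b)$ holds if and only if $u\preceq t$.*
3. *There is $B$ such that, for $u\in G\setminus N$ and $t\in G$, the relation $u\preceq t$ implies $u\in(u\wedge t)\Delta^{\le B}$.*

### 5.3 Equivalent frames have bounded treewidth

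Suppose that $\varphi\approx\psi$. Then $(M\varphi)^\downarrow\mapsto(M\psi)^\downarrow$ is a bijection $h:D_\varphi\to D_\psi$. It commutes with the operations $\bar t\mapsto f(\bar t)^\downarrow$. Both $h$ and its inverse preserve $\preceq$ and preserve being a base term.

Put $G'=G_\varphi\setminus N_\varphi$. Let $H$ be the graph whose vertex set is the disjoint union of $G'$ and $\operatorname{Sub}(h(G'))\setminus N_\psi$. Its edges join each term to its non-base arguments on the same side, and each $b\in G'$ to $h(b)$.

**Lemma 5.6 (Separators).** *If $\varphi\approx\psi$, there is $K$ such that, for every $w\in\Delta^+$, some set of at most $K$ vertices meets all paths in $H$ from $G'\cap w\Delta^*$ to $G'\setminus w\Delta^*$.*

**Lemma 5.7.** *If $\varphi\approx\psi$, the finite subgraphs of $H$ have bounded treewidth.*

The algorithm does not need to know the bound.

**Theorem 5.8.** *Static equivalence is decidable for convergent guarded TRSs and for convergent transparent TRSs.*

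*Proof.* Only the guarded case remains. A *chart* is a finite map $g$ obtained from $\{x\varphi\mapsto x\psi\}$ by repeatedly adding a pair
$$C[\bar b]^\downarrow\mapsto C[g(\bar b)]^\downarrow,$$
where $C$ is small and name-free, $\bar b$ is in $\operatorname{dom}g$, and $C[\bar b]^\downarrow\in U\setminus\operatorname{dom}g$. A chart is *faulty* if it violates (2) for some $\bar b$ in its domain.

The two terms of each pair have a common recipe, so a faulty chart refutes $\operatorname{Eq}(\varphi)\subseteq\operatorname{Eq}(\psi)$. Conversely, there is an increasing sequence of charts whose domains exhaust $G$. If no chart is faulty, Lemma 5.2 applies to their union and proves the inclusion.

Represent a chart by the disjoint DAGs of $N_\varphi\cup\operatorname{Sub}(\operatorname{dom}g)$ and $N_\psi\cup\operatorname{Sub}(\operatorname{ran}g)$, together with the graph of $g$. By Lemma 5.3(1), charts are effectively MSO-definable among finite structures. The sentence states the following.

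- Each side is acyclic, respects arities, has no redex, and has no two nodes with the same function symbol and arguments. It contains its base terms and no other names. The first side lies in $U$.
- The map $g$ extends the initial chart, and each node is a subterm of a base term or of an endpoint of $g$.
- No proper subset of $\operatorname{dom}g$ contains $\operatorname{ran}\varphi$ and is closed under those additions that produce pairs of $g$.

Being faulty is also MSO-definable, and so is having a $k\times k$ grid minor.

By Lemma 4.1, one addition creates at most $2c$ nodes. It therefore raises the treewidth by at most $2c+1$. Increase the function $\tau$ of (F5) so that it is at least the size of the initial chart. Say that $k$ *certifies* $(\varphi,\psi)$ if no chart of treewidth at most $\tau(k)+2c+1$ is faulty or has a $k\times k$ grid minor. This is decidable by (F4).

If $k$ certifies $(\varphi,\psi)$, induction on the number of additions shows that every chart has treewidth at most $\tau(k)$. Hence no chart is faulty, and $\operatorname{Eq}(\varphi)\subseteq\operatorname{Eq}(\psi)$.

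If $\varphi\approx\psi$, every chart is a restriction of $h$ and is not faulty. Apart from the base terms, its graph is a subgraph of $H$. Grids have unbounded treewidth, so by Lemma 5.7 every sufficiently large $k$ certifies $(\varphi,\psi)$. The same holds for $(\psi,\varphi)$.

Now search in parallel for a $k$ that certifies both pairs, and for two recipes that distinguish the frames. Exactly one search succeeds. ∎

Over unary signatures, monadic rules and prefix-erasing rules are guarded. Theorem 5.8 thus covers two of the classes for which [10] asks about static equivalence.

The treewidth bound uses both inclusions at once. The next result shows that they cannot be decided separately.

**Proposition 5.9.** *Given a convergent guarded TRS and frames $\varphi,\psi$, it is undecidable whether $\operatorname{Eq}(\varphi)\subseteq\operatorname{Eq}(\psi)$.*

## 6 Both problems are undecidable for all other sets of position maps

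Fix a two-counter machine whose halting problem on inputs $(j,0)$ is undecidable and which halts only with empty counters [14]. Write its configurations as ground terms $q(\mathsf S^i(0),\mathsf S^{i'}(0))$. Its instructions are then pairs $\iota=(t,t')$ of terms, applied at the root, such as $(q(\mathsf S(x_1),x_2),\,q'(x_1,x_2))$. Let $\mathit{start}_j$ be the initial configuration and $\mathit{halt}$ the final one.

### 6.1 Two obstructions

A non-local map lets a rule attach a secret to a configuration supplied by the attacker. The result is a certificate that the attacker cannot forge.

**Lemma 6.1.** *If $\mu$ is not local, then $\mathcal R(\{\mu\})$ contains a TRS with undecidable deduction.*

A deep source and a deep target together let a symbol travel along a word and rewrite it.

**Lemma 6.2.** *Let $\mu,\nu$ be local maps, possibly equal. Suppose that $\mu$ has a target of length at least two and $\nu$ has a source of length at least two. Then $\mathcal R(\{\mu,\nu\})$ contains a left-linear TRS with undecidable deduction.*

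*Proof of Theorem 3.3.* Part 1 follows from Theorems 4.4 and 5.8. In part 2, $\mathcal M$ contains a map $\mu$ that is not guarded and a map $\nu$ that is not transparent. If either is not local, apply Lemma 6.1. Otherwise they satisfy the hypotheses of Lemma 6.2. Adding a free unary symbol makes static equivalence undecidable too, by Section 2.2. ∎

### 6.2 Lifting rules

A *variable-lifting* rule [10] has the form $C[D[x]]\to C[x]$, where $C,D$ are one-hole contexts that may contain variables, $D$ is not the hole, and $x$ is a variable. A *subterm-lifting* rule allows any term in place of $x$. These conditions constrain function symbols as well as positions, so they need a separate argument.

**Theorem 6.3.** *There is a convergent variable-lifting TRS, and hence a convergent subterm-lifting TRS, for which deduction and static equivalence are undecidable.*

*Proof.* For each instruction $\iota=(t,t')$, and with new variables $x,z$, take the rule
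$$\mathsf{cert}\bigl(\mathsf{go}_\iota(\mathsf{box}(x,z),\mathsf{cert}(\mathsf{key}(z),t)),\,t'\bigr)\to\mathsf{cert}(x,t').$$
It lifts $x$ inside $C=\mathsf{cert}(\circ,t')$. Rewriting decreases size and there are no critical pairs, so the TRS is convergent.

Let the frame contain $\mathsf{box}(\mathsf{key}(s),s)$ and $\mathsf{cert}(\mathsf{key}(s),\mathit{start}_j)$, with $s$ restricted. Let $J$ consist of this box and the terms $\mathsf{cert}(\mathsf{key}(s),u)$ with $u$ reachable from $\mathit{start}_j$. The terms of $J$ are irreducible. They are deducible, since the attacker can build every configuration.

We show that $\langle J\rangle$ is closed under rewriting. A redex with matching substitution $\sigma$ lies above the leaves from $J$. No term of $J$ has root $\mathsf{go}_\iota$, so $t'\sigma$, $\mathsf{box}(x,z)\sigma$ and $\mathsf{cert}(\mathsf{key}(z),t)\sigma$ lie in $\langle J\rangle$. If $x\sigma\in\langle J\rangle$, the result is in $\langle J\rangle$. Otherwise the box lies in $J$, so $x\sigma=\mathsf{key}(s)$ and $z\sigma=s$. Since $\mathsf{key}(s)\notin\langle J\rangle$, the inner certificate lies in $J$. Then $t\sigma$ and $t'\sigma$ are reachable, and the result lies in $J$.

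Hence $\mathsf{cert}(\mathsf{key}(s),\mathit{halt})$ is deducible exactly when the machine halts on $(j,0)$. Static equivalence follows by Section 2.2. ∎

## 7 Conclusion and Further Research

Among the extensions of subterm-convergent theories that are defined by position maps, the guarded and the transparent systems are the two maximal decidable classes. The boundary is the same for deduction and for static equivalence.

Our procedure for static equivalence of guarded systems gives no complexity bound, and finding one is the first open problem. The classification also does not cover classes that impose left-linearity, restrict the function symbols in a rule, or relate different rules to each other. For example, Lemma 6.1 uses non-linear left-hand sides, so the left-linear boundary may be different. Finally, it remains open whether security against an active attacker, for a bounded number of sessions, is decidable for guarded systems.

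## References

1. M. Abadi and V. Cortier. Deciding knowledge in security protocols under equational theories. *Theoretical Computer Science* 367:2–32, 2006.
2. S. Anantharaman, P. Narendran and M. Rusinowitch. Intruders with caps. *RTA*, 2007, and the accompanying research report.
3. F. Baader and T. Nipkow. *Term Rewriting and All That*. Cambridge University Press, 1998.
4. J.-F. Baget, M.-L. Mugnier, S. Rudolph and M. Thomazo. Walking the complexity lines for generalized guarded existential rules. *IJCAI*, 2011. Extended in arXiv:1412.4485.
5. M. Baudet, V. Cortier and S. Delaune. YAPA: A generic tool for computing intruder knowledge. *ACM Transactions on Computational Logic* 14(1), 2013.
6. C. Bunch, S. Dwyer Satterfield, S. Erbatur, A. M. Marshall and C. Ringeissen. Knowledge problems in protocol analysis: Extending the notion of subterm convergent. arXiv:2401.17226.
7. Ş. Ciobâcă, S. Delaune and S. Kremer. Computing knowledge in security protocols under convergent equational theories. *Journal of Automated Reasoning* 48(2), 2012.
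8. B. Courcelle. The definability of equational graphs in monadic second-order logic. *ICALP*, 1989.
9. B. Courcelle and J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
10. R. O. P. Damanik and A. Tiu. Right divisibility in erasing semi-Thue systems: A minimal view of intruder deduction. arXiv:2608.03274, 2026.
11. S. Erbatur, A. M. Marshall, P. Narendran and C. Ringeissen. Knowledge problems vs unification and matching: Dichotomy results. *FSCD*, 2025.
12. J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
13. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic* 126, 2004.
14. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. F. Nielson, H. R. Nielson and H. Seidl. Normalizable Horn clauses, strongly recognizable relations, and Spi. *SAS*, 2002.
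16. M. J. O'Donnell. *Computing in Systems Described by Equations*. LNCS 58, Springer, 1977.
17. N. Robertson and P. D. Seymour. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory B* 41, 1986.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

The first assertion holds for $f(\bar t)$. Suppose that it holds for a redex $l\sigma$. Then the proper subterms of $l\sigma$ lie in $\operatorname{Sub}(\bar t)\cup N_R$. A subterm rule produces a term of this set, for which the assertion is clear.

For any other rule, the arguments of $r\sigma$ outside $N_R$ are all arguments of $l\sigma$, or all lie in the family of one proper subterm of $l\sigma$. Either way the assertion is preserved. The statement about recipes follows by induction on the recipe. ∎

### A.2 Proof of Lemma 4.3

(1) Cut $l$ at the highest positions $p$ with $l|_p\sigma\in J$. The arguments of a term of $\langle J\rangle\setminus J$ lie in $\langle J\rangle$. So a variable $z$ that remains outside the pieces has $z\sigma\in\langle J\rangle\setminus J$. Since $J$ is closed, $z$ occurs in no piece.

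(2) A subterm of $l$ whose position is not strictly below a cut position is a context over $\bar l,\bar z$. If the cut is not constructive, some copied subterm must therefore lie strictly inside a piece. For a subterm rule, this is the claim. For a transparent map and a proper cut, it is impossible. For a guarded map with sources in $\{p,p1,p2,\dots\}$, it forces $l|_p$ to be a subterm of that piece. ∎

### A.3 Proof of Lemma 5.2

Steps with contexts $f(\circ_1,\dots,\circ_k)$ show by induction that $U\cap\langle G\rangle=G$. So $G$ is closed. Clearly $G\subseteq D_\varphi$.

Extend $g$ to $\langle G\rangle$ by fixing fresh names and setting $g(f(\bar t))=f(g(\bar t))$ when $f(\bar t)\notin G$. If $\bar t$ is in $\langle G\rangle$ and $f(\bar t)\in G$, then $\bar t$ is in $G$, and (2) gives $g(f(\bar t))\equiv f(g(\bar t))$. So $g$ commutes with contexts up to $\equiv$.

A redex $l\sigma$ in a term of $\langle G\rangle$ lies above the leaves from $G$. Take the proper cut $l=C[\bar l,\bar z]$ from Lemma 4.3(1). Put $\bar b=\bar l\sigma$, and let $\bar n$ be distinct names among the $n_i$, one for each variable of $\bar z$.

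If the cut is constructive, then $r\sigma\in\langle G\rangle$ and $C[\bar b,\bar n]\equiv C'[\bar b,\bar n]$. Apply (2), and then replace $\bar n$ by $g(\bar z\sigma)$. This gives $g(l\sigma)\equiv g(r\sigma)$.

Otherwise $r$ contains no variable of $\bar z$, so $b'=(r\sigma)^\downarrow$ equals $C[\bar b,\bar n]^\downarrow$. By Lemmas 4.3(2) and 4.1, either $b'$ is a subterm of a term of $U$, or $R$ is guarded and the non-base arguments of $b'$ lie in the family of a term of $U$. Of two distinct non-base members of such a family, one is an argument of the other. Thus $b'\in U$, and so $b'\in G$. Applying (2) to $C[\bar b,\bar n]\equiv b'$ gives $g(l\sigma)\equiv g(b')$ as before.

By termination, each $t\in\langle G\rangle$ satisfies $t^\downarrow\in\langle G\rangle$ and $g(t)\equiv g(t^\downarrow)$. The first fact does not depend on $g$. It gives $D_\varphi\subseteq\langle G\rangle$, and hence $D_\varphi\cap U=G$. The second gives $M\psi\equiv g((M\varphi)^\downarrow)$ for every recipe $M$, which proves the inclusion. ∎

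### A.4 Proof of Lemma 5.3

(1) We first define the normal form of $f(\bar x)$, for $\bar x$ in $X$. By Lemma 4.1, every term in its reduction at the root has its arguments in $X$. Such a term is determined by $\bar x$, one element of $X$, and one of finitely many descriptions. One rewrite between these representations is first-order definable. Reachability is then MSO-definable, using one set variable per description.

The normal form is either an element of $X$ or one new term with arguments in $X$. MSO statements about the DAG extended by one element translate into statements about the old DAG, with the arguments as parameters and one additional bit per set. Now add the fresh names of $C,C'$ in the same way, evaluate both contexts bottom-up, and compare the results.

(2) Encode each base term, and each term of $U$ without a parent, by its own letter. There are finitely many such terms. For any other $t\in U$, each argument is a base term, the parent, or a non-base argument of the parent. Encode $t$ by the code of its parent followed by one letter. This letter records the root symbol of $t$ and the choice for each argument. An argument of the parent is referred to by its least index.

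The argument relations are MSO-definable by following these references towards the root of $\Delta^*$. A word is a code exactly when each of its nonempty prefixes follows these conventions and describes an irreducible term. This is MSO-definable as well. The last two assertions follow by induction, because the non-base arguments of a term lie in the family of its parent. ∎

### A.5 Proof of Lemma 5.5

Let $u$ be as in part 2. A recipe *avoids* $u$ if none of its subrecipes has value $u$. A context instance $C[\bar b]$ avoids $u$ if no subcontext of $C$, applied to $\bar b$, has normal form $u$. Let $G_u$ be generated from $\operatorname{ran}\varphi$ by tight steps that avoid $u$. Every member of $G_u$ has a recipe that avoids $u$.

*Claim: if $t$ has a recipe that avoids $u$, then $\operatorname{Sub}(t)\cap G\subseteq G_u$.*

We use induction on the recipe. Fresh names are immediate. So are handles, since deducible base terms are values of handles. Let the recipe be $f(\bar M)$, where $\bar M$ has values $\bar t$, and put $T=\operatorname{Sub}(\bar t)\cup N_R$. Then $u\notin T$ by Lemma 4.1, and $T\cap G\subseteq G_u$ by induction. All proper subterms of $t$ lie in $T$, so we may assume that $t\in G\setminus T$.

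In a reduction at the root from $f(\bar t)$ to $t$, take the last term $v$ whose arguments are all deducible. Its proper subterms lie in $T$. If $v=t$, its arguments lie in $D_\varphi\cap U\cap T\subseteq G_u$, and one tight step gives $t\in G_u$.

Otherwise $v=l\sigma$ is followed by $r\sigma$, and $v\in\langle G\rangle\setminus G$. Take the proper cut $l=C_0[\bar l,\bar z]$ from Lemma 4.3(1). If it were constructive, then either $r\sigma\in T$, which gives $t\in T$, or all arguments of $r\sigma$ would be deducible. Both are excluded. Hence $t=C_0[\bar l\sigma,\bar n]^\downarrow$, with $\bar l\sigma$ in $T\cap G\subseteq G_u$.

Each proper subterm of $C_0[\bar l\sigma,\bar n]$ becomes a term of $T$ when $\bar n$ is replaced by $\bar z\sigma$, and is therefore irreducible. It lies in $T$ or contains a fresh name, so it differs from $u$. Also $t\ne u$. The step is thus tight and avoids $u$, which proves the claim.

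The same induction, with all references to $u$ omitted, proves part 1.

By the claim and Lemma 4.1, an irreducible $t=C'[\bar b]$ has a recipe that avoids $u$ exactly when $\bar b$ is in $G_u$ and $C'[\bar b]$ avoids $u$. Here we omit components of $\bar b$ that $C'$ does not use. The sets $G$ and $G_u$ are least fixed points of MSO-definable operators, by Lemma 5.3. This proves part 2. Part 3 follows from (F3), with $C$ and $C'$ taken to be holes. ∎

### A.6 Proof of Lemma 5.6

Here *bounded* means bounded independently of $w$. Put $I=G'\cap w\Delta^*$ and $O=G'\setminus I$. We may assume that $I\neq\varnothing$, and then $w\in G'$. Let $I_0=I\cap w\Delta^{\le B}$, with $B$ from Lemma 5.5. Call a term on the $\psi$-side *old* if it lies in $N_\psi\cup\operatorname{Sub}(h(O))$.

*Step 1: if $h(t)$ is old, then $\operatorname{Sub}(t)\cap I\subseteq I_0$.* If $h(t)$ is a base term, so is $t$, and the intersection is empty. Otherwise $h(t)\preceq h(b)$ for some $b\in O$. Every $z\in\operatorname{Sub}(t)\cap I$ then satisfies $z\preceq t\preceq b$. Since $z\wedge b$ is shorter than $w$, Lemma 5.5(3) gives $z\in I_0$.

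*Step 2: boundedly many premises from outside suffice.* Consider the formula which says that a tight step with a given small context takes given premises to a given result. Apply (F2) with the result inside the cone, for each division of the premises into inside and outside ones. From each class of outside tuples, choose one tuple over $G\setminus I$ if there is one. Let $S$ be the bounded set of all chosen components.

In a tight step with result in $I$, we may replace the outside premises by their chosen representative. By Lemma 5.5(1) and induction, all of $I$ is generated from $S$ by tight steps with results in $I$.

Let $V$ be the set of irreducible terms $C[\bar b]$, with $C$ small and $\bar b$ in $S\cup I$. By tightness, every element of $I$ is reached from $S$ and the names $n_i$ by operations $\bar v\mapsto f(\bar v)^\downarrow$ that stay in $V$.

Let $V_0$ consist of those $v\in V$ whose *proper* subterms in $I$ all lie in $I_0$. Such a term is $w$, or has its parent in $I_0$, or is a small context over $S\cup I_0$. So $V_0$ is bounded. By Step 1, every $v\in V$ with $h(v)$ old lies in $V_0$.

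*Step 3: there are boundedly many entries.* Call $v\in V$ an *entry* if $h(v)$ is not old but all its arguments are old.

Suppose first that all arguments of $h(v)$ are deducible from $\psi$. Then $v$ is a fresh name, or $v=f(\bar t)^\downarrow$ with all $h(t_i)$ old. By Lemma 4.1 and Step 1, $v\in V_0$.

For every other entry, $h(v)\in G_\psi\setminus N_\psi$ by Lemma 5.2. Boundedly many such terms have no parent. For the remaining entries, define $p_v\in D_\varphi$ so that $h(p_v)$ is the parent of $h(v)$. This parent is old and non-base. Hence $p_v$ is non-base, $p_v\preceq v$, and $p_v\preceq b$ for some $b\in O$.

Since $b$ has a name-free recipe, $p_v$ has no fresh names. Since $b$ also has a recipe made of tight steps, $p_v$ is an irreducible term $C[\bar a]$, with $C$ small and $\bar a$ in $G$. By Step 1, each component of $\bar a$ lies in $I_0$ or outside the cone.

Write $v=C'[\bar b]$ with $\bar b$ in $S\cup I$. Give $v$ a colour that records

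- the context $C'$;
- the components of $\bar b$ that lie in $S$, with their places;
- the (F2)-classes of the tuple formed by the other components of $\bar b$, followed by a fixed enumeration of $I_0$.

In the last item we use all formulas of Lemma 5.5(2), with all ways of assigning their variables to places in this tuple or to outside parameters. The number of colours is bounded.

Let $v,v'$ have the same colour. By (F2), the relations $p_v\preceq v$ and $p_{v'}\preceq v'$ imply
$$p_v\preceq v'\qquad\text{and}\qquad p_{v'}\preceq v.$$
Apply $h$. The parent of $h(v)$ is needed for $h(v')$, and the parent of $h(v')$ is needed for $h(v)$. Let $B_\psi$ be the constant of Lemma 5.5(3) for $\psi$. Then $h(v)$ and $h(v')$ are at distance at most $2B_\psi+2$ in the tree of $\psi$. That tree has bounded degree and $h$ is injective. So each colour occurs boundedly often.

*Step 4: the separator.* Let $Z$ consist of $h(V_0)$ and the arguments of $h(v)$ for all entries $v$. This set is bounded. We show that every $v$ reached in Step 2 has the following property: if a subterm $t$ of $h(v)$ is not old, then its old non-base arguments lie in $Z$.

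The property is clear for $v\in S$ and for names. Let $v=f(\bar v)^\downarrow$. By Lemma 4.1 and induction, only $t=h(v)$ needs attention. If its non-base arguments are among $h(\bar v)$, then the old ones lie in $h(V_0)$. Otherwise they lie in the family of a subterm $t'$ of some $h(v_i)$. If $t'$ is not old, the old ones are arguments of $t'$, and lie in $Z$ by induction. If $t'$ is old, then $v$ is an entry. This proves the property.

Divide $H$ into two parts. The first consists of $I$ and the $\psi$-vertices that are not old. The second consists of $O$ and the old vertices. There are three kinds of crossing edges.

- A crossing edge on the $\varphi$-side meets an argument of $w$, by Lemma 5.3(2).
- A crossing edge on the $\psi$-side meets $Z$, by the property just proved and because old terms are closed under subterms.
- A crossing edge from $b$ to $h(b)$ has $b\in I$ and $h(b)$ old, so it meets $h(V_0)$.

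Hence $Z$ and the arguments of $w$ give the required set. ∎

### A.7 Proof of Lemma 5.7

List $G'$ as $b_1,b_2,\dots$ so that each term is obtained by a name-free step from earlier terms and $\operatorname{ran}\varphi$. Let $X_i$ consist of $b_i$ and the $\psi$-vertices that are subterms of $h(b_i)$ but of no earlier $h(b_j)$. These sets partition $H$, and each is connected. Lemma 4.1 gives $|X_i|\le c+1$.

Contract each $X_i$ to $b_i$, obtaining a graph $H'$ on $G'$. An edge $b_ib_j$ of $H'$ gives a path from $b_i$ to $b_j$ inside $X_i\cup X_j$. By Lemma 5.6, the edges of $H'$ that leave any given cone are therefore covered by at most $K$ vertices.

Given a finite nonempty $Q\subseteq G'$, take a longest $w\in\Delta^*$ whose cone contains more than half of $Q$. Delete $w$ and the covers for the cones of $w$ and of all $wa$, with $a\in\Delta$. Each remaining component lies in the cone of some $wa$ or outside the cone of $w$. So it contains at most half of $Q$. We have deleted at most $(|\Delta|+1)K+1$ vertices.

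By (F5), the finite subgraphs of $H'$ have bounded treewidth. Replacing $b_i$ by $X_i$ in each bag proves the lemma. ∎

### A.8 Proof of Proposition 5.9

Let $A_1,A_2$ be complete deterministic automata, each with one counter that changes by at most one per input letter. It is undecidable whether they accept a common word, since each can check one counter along a proposed run of a two-counter machine.

Represent a configuration by $q(q_1(\cdots q_m(\bot)\cdots))$, where $q$ is the state, $m$ is the counter, and the $q_j$ are arbitrary states. A transition of $A_i$ on $a$ becomes rules $\mathsf{step}_{i,a}(q(t),y)\to q'(t')$. Here $t$ is $\bot$ or $q''(x)$, according to the zero test, and $t'$ is $q(t)$, $t$ or $x$, according to the counter update. Add $\mathsf{test}(q(x),q'(y))\to\mathsf{ok}$ for all states $q$ of $A_1$ and $q'$ of $A_2$ that are not both accepting. Finally, for all letters $a,a'$ and for $i=1,2$, add
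$$\begin{aligned}\mathsf{push}_a(\mathsf c_{a'}(z,y))&\to\mathsf c_a(z,\mathsf c_{a'}(z,y)),\\ \mathsf{step}_{i,a}(\mathsf d_i(z,y),\mathsf c_a(z,y))&\to\mathsf d_i(z,\mathsf c_a(z,y)),\\ \mathsf{test}(\mathsf d_1(z,y),\mathsf d_2(z,y))&\to\mathsf{ok}.\end{aligned}$$
The TRS is guarded. It has no critical pairs, and its right-hand sides contain no defined symbols, so it is convergent.

Let $s$ be restricted. Put $b_\varepsilon=\mathsf c_{a_0}(s,s)$ for some letter $a_0$, and $b_{wa}=\mathsf c_a(s,b_w)$. The frame $\varphi$ contains $b_\varepsilon$, $\mathsf d_1(s,b_\varepsilon)$ and $\mathsf d_2(s,b_\varepsilon)$. The frame $\psi$ contains $b_\varepsilon$ and the two initial configurations.

Let $J$ consist of all $b_w$ and $\mathsf d_i(s,b_w)$. Each has an evident recipe built with $\mathsf{push}$ and $\mathsf{step}$. Let $g$ give the values of these recipes in $\psi$, which are $b_w$ and the configuration of $A_i$ after $w$. As $s\notin\langle J\rangle$, the map $g$ extends homomorphically to $\langle J\rangle$.

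Consider a redex in a term of $\langle J\rangle$. If no non-variable position of the rule is matched to a term of $J$, then $g$ maps the rewrite to a rewrite by the same rule. Otherwise the rule is one of the three displayed ones, $z$ is matched to $s$, and all arguments lie in $J$. The first two rules are then respected by the definition of $g$. The third has arguments $\mathsf d_1(s,b_w)$ and $\mathsf d_2(s,b_w)$, and is respected exactly when $w$ is not accepted by both automata. In all cases the result lies in $\langle J\rangle$.

If there is no common word, then $M\psi\equiv g((M\varphi)^\downarrow)$ for every recipe $M$, and the inclusion holds. A common word gives a test that equals $\mathsf{ok}$ in $\varphi$ only. ∎

### A.9 Proof of Lemma 6.1

Let $p_2$ be a longest source, and let $p$ be $p_2$ without its last index. Since $\mu$ is not local, some source $p_1$ does not have $p$ as a prefix. In particular $p\ne\varepsilon$. Let $k$ exceed all indices that occur in $\mu$, and let $d$ exceed the lengths of all sources.

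Define $L_\iota(z,y,x)$ on the complete $k$-ary tree of depth $d$ as follows.

- The root is labelled $\mathsf{go}_\iota$, position $p$ is labelled $\mathsf{box}$, and the other inner positions are labelled $\mathsf{node}$.
- The leaves below $p$ are $z$.
- The leaf $p_1k\cdots k$ is $y$. It is not below $p$.
- The leaf $k\cdots k$ is $x$. It is not below $p$ or any source.
- The other leaves are $0$.

Let $A(z,y)$ have the $k$-ary root $\mathsf{cert}$ and the subterm $L_\iota|_{\mu(q)}$ at each target $q$. Put a $k$-ary symbol $\mathsf{wrap}$ at the nonempty proper prefixes of targets, and $0$ in all remaining argument places. This term contains $z$ and $y$. It does not contain $x$ and does not depend on $\iota$.

For each instruction $\iota=(t,t')$, take the rule
$$L_\iota(z,t',A(z,t))\to A(z,t').$$
It obeys $\mu$. Each $\mathsf{go}_\iota$ occurs only at the root of its own left-hand side. So there are no critical pairs, and a path order with these symbols on top proves termination.

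Let $s$ be restricted, and let $b$ be $L_\iota|_p$ with $s$ for $z$. The frame contains $b$ and $A(s,\mathit{start}_j)$. Let $J$ consist of $b$ and the terms $A(s,u)$ with $u$ reachable. These terms are irreducible and deducible.

No term of $J$ has root $\mathsf{node}$ or $\mathsf{wrap}$, so membership in $\langle J\rangle$ passes down through these symbols. The term $A(s,u)$ has a path from its root to $s$ whose other symbols are all $\mathsf{wrap}$ or $\mathsf{node}$, namely a path through the copy of $L_\iota|_{p_2}$. Since $s\notin\langle J\rangle$, we conclude that $A(s,u)\in\langle J\rangle$ only if $u$ is reachable.

Consider a redex in a term of $\langle J\rangle$, with matching substitution $\sigma$. Descending through $\mathsf{node}$ shows that $t'\sigma$, $A(z,t)\sigma$ and the subterm at $p$ lie in $\langle J\rangle$. If the subterm at $p$ is $b$, then $z\sigma=s$. So $t\sigma$ and $t'\sigma$ are reachable, and the result lies in $J$. Otherwise we can descend further and obtain $z\sigma\in\langle J\rangle$, so the result again lies in $\langle J\rangle$.

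Thus $\langle J\rangle$ is closed under rewriting, and $A(s,\mathit{halt})$ is deducible exactly when the machine halts on $(j,0)$. ∎

### A.10 Proof of Lemma 6.2

*A string system.* Fix $m,n\ge2$. The *tape letters* are a blank $\square$, tokens $0,1,2$ for three counters, and two markers $\triangleleft$ and $\dashv$. Put $e_0=\triangleleft$ and $e_1=e_2={\dashv}$. The *heads* are the letters $\mathsf{dec}_i$ and $\mathsf{zero}_i$.

We turn the machine into a finite control with transitions $\iota=(q,\mathit{op},q')$, where $\mathit{op}$ pushes a tape letter or launches a head. The control first pushes $\dashv$. It then moves counter $0$ into counter $1$, and leaves this loop by $\mathsf{zero}_0$. After that it simulates the two-counter machine on counters $1$ and $2$, incrementing by pushing a token. Every state also has a loop that pushes $\square$. Let $q_0$ and $q_f$ be the initial and final states.

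A *block* $\beta$ is a word of $m-1$ tape letters, at most one of which is not blank. Its *content* is that letter, or $\square$ if there is none. With new letters $\mathsf a_\iota$ and *locks* $\#_q$, consider the following pairs $\ell\to\rho$, where $\eta$ is a head:
$$\begin{aligned}\mathsf a_\iota\square^{m-2}\#_q&\to\#_{q'}\,b\,\square^{n-2}&&\text{if }\iota=(q,\text{push }b,q'),\\ \mathsf a_\iota\square^{m-2}\#_q&\to\#_{q'}\square^{n-2}\eta&&\text{if }\iota=(q,\eta,q'),\\ \eta\,\beta&\to b\,\square^{n-2}\eta&&\text{if }\eta\text{ passes the content }b\text{ of }\beta,\\ \mathsf{dec}_i\,\beta&\to\square^n&&\text{if }\beta\text{ has content }i,\\ \mathsf{zero}_i\,\beta&\to e_i\square^{n-1}&&\text{if }\beta\text{ has content }e_i.\end{aligned}$$
Here $\mathsf{dec}_i$ passes every tape letter except $i$, and $\mathsf{zero}_i$ passes every tape letter except $i$ and $e_i$. Always $|\ell|=m$ and $|\rho|=n$.

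The system has the rules $\ell b'\to\rho b'$ for all these pairs and all tape letters $b'$. It also has the erasing rules $\mathsf{open}\,\#_{q_f}\to\varepsilon$ and $\mathsf{pop}\,b'\to\varepsilon$. No two left-hand sides overlap, and the termination argument given below for terms also applies to words. Put
$$u_j=\#_{q_0}(0\square^m)^j\triangleleft\square^m.$$
We claim that $vu_j\to^*\varepsilon$ for some word $v$ exactly when the machine halts on $(j,0)$.

Suppose that $vu_j\to^*\varepsilon$. Prepend the letters of $v$ one at a time, normalising after each. Until the lock of $u_j$ is erased, the word has the form $v'\#_qw$, and $w$ changes only as a result of a transition at this lock. If an irreducible $w$ contains a head, the suffix that starts at this head can never change, because heads occur only at the start of left-hand sides. So every head launched at this lock must disappear.

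All tokens $i$ lie to the left of $e_i$. Hence a head that disappears performs a correct decrement or zero test on the number of tokens $i$ in $w$. The transitions therefore form a run. The lock can be erased only in state $q_f$, so the machine halts.

Conversely, take a halting run and push many blanks before each transition. One passage of a head turns a run of $g$ blanks into a run of at least $g/m-m$ blanks. Since the computation is finite, we can push enough blanks that each pushed non-blank letter is followed by at least $m$ blanks whenever a head is launched. A non-blank tape letter of $u_j$ is followed by $m$ blanks until a head first reaches it. At that point a $0$ is erased, and $\triangleleft$ is never visited again. Thus each head sees a block followed by a tape letter until it disappears. At the end, apply $\mathsf{open}$ and then $\mathsf{pop}$ repeatedly. This proves the claim.

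*Choosing the lengths.* Suppose that $\mu$ or $\nu$ has a target of length $n\ge2$ whose source has length $m\ge2$. Then we use these $m$ and $n$.

Otherwise $\nu$ has a target of length $1$ with a source of length $m\ge2$, and $\mu$ has a target of length $n\ge2$ with a source of length $1$. In this case split each rule $\ell b'\to\rho b'$ into $\ell b'\to[\ell]b'$ and $[\ell]b'\to\rho b'$, with a new letter $[\ell]$. The split system still has no overlaps. It satisfies the same claim, since replacing $[\ell]$ by $\rho$ maps its reductions to reductions of the original system.

*From words to terms.* Each non-erasing rule now has the form $\ell b'\to\rho b'$, where some reordering $\lambda$ of $\mu$ or $\nu$ sends $1^{|\rho|}$ to $1^{|\ell|}$. Regard each letter as a $k$-ary symbol, with $k$ at least every index that occurs in these reorderings.

Let $l$ spell $\ell b'$ along its leftmost branch and have distinct variables in all remaining argument places. Since $\lambda$ is local, all its sources are positions of $l$. Let $r$ spell $\rho$ along the branch to $1^{|\rho|}$ and have $l|_{\lambda(q)}$ at each target $q$. Put a new $k$-ary symbol at the other proper prefixes of targets, and a constant $\bot$ in the remaining argument places. Then $l\to r$ obeys $\lambda$. The erasing rules become subterm rules in the same way.

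The resulting TRS is left-linear and has no critical pairs, so it is confluent. By O'Donnell's theorem [16], such a TRS terminates if every term has an innermost reduction to normal form. Contracting a redex with irreducible arguments leaves at most one redex in the contractum, rooted at a head or at a letter $[\ell]$. A head leads, directly or through $[\ell]$, to at most one new head, whose leftmost branch is shorter. So every $f(\bar t)$ with irreducible arguments has an innermost normalisation. By structural induction, so does every term.

The leftmost branch of a term is rewritten exactly by the string system, and rewrites elsewhere do not change it. Let the frame contain one term whose leftmost branch spells $u_j$ and ends in a restricted name $s$, with $\bot$ in all other argument places. Then $s$ is deducible exactly when $vu_j\to^*\varepsilon$ for some $v$. By the claim, this is undecidable. ∎
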